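# An average-case approximation scheme for the Bayesian reconstruction of sparse financial networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian stress tests draw interbank networks from a prior conditioned on each bank's total interbank assets and liabilities. We study the cost of doing so in the basic model of Gandy & Veraart (2017), where links are independent and carry exponential weights. We assume that the weights share one rate, that the link probabilities are within a constant factor of each other and bounded away from one, and that the network is not near its percolation threshold. For $n$ banks and data generated by the model, we sample the posterior to expected total variation error $\varepsilon$ in $n^{O(1/\varepsilon)}$ operations on real numbers. The totals are matched exactly, and the result covers networks of bounded expected degree as well as dense ones. The sampler runs a breadth-first exploration backwards, using only one-dimensional densities. Under the same assumptions we approximate the marginal likelihood, and we deduce guarantees for default probabilities and for finite mixtures of such priors.

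**Key words:** Financial network, network reconstruction, systemic risk, Bayes, importance sampling, average-case complexity.

## 1 Introduction

The outcome of a stress test depends on who owes what to whom, yet an analyst often knows only what each bank has borrowed and lent in total. Gandy & Veraart (2017) proposed to put a prior on the liabilities matrix, condition it on these totals, and report posterior default probabilities. Their prior gives each entry an atom at zero, because interbank networks are sparse (Craig & von Peter, 2014).

This approach requires that the posterior can be computed. Gandy & Veraart construct a Gibbs sampler and show that its moves connect the admissible matrices that satisfy a non-degeneracy condition. They give no bound on the running time. The atoms are the obstacle. They spread the posterior over the faces of a transportation polytope, in many different dimensions, so that it is not log-concave. When banks have few counterparties, the totals also constrain each link strongly.

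We obtain two results. Both concern the basic model with a common rate, comparable link probabilities bounded away from one, and a density outside a window around the percolation threshold. Both hold on average over data generated by that model.

First, the posterior can be sampled in polynomial time to any fixed accuracy (Theorem 3.1). The bound is uniform in the density, and the link probabilities need no block or low-rank structure. We know of no earlier polynomial-time guarantee for this posterior when the expected number of counterparties is bounded.

Second, the likelihood of the totals in a connected part of the network equals an explicit product of one-dimensional densities, up to a polynomial factor. The marginal likelihood itself can be estimated to any fixed relative accuracy in polynomial time (Theorem 3.2).

Without the atoms, the posterior is uniform on the transportation polytope and can be sampled by convex methods (Dyer et al., 1997). Integer tables with arbitrary margins can now be sampled uniformly, and approximately counted under cell bounds, in polynomial time (OpenAI, 2026a,b). These results hold for all margins, but they give no extra weight to zeros. Sampling with atoms at zero has been studied in sparse regression. There, Montanari & Wu (2024) need a number of measurements proportional to the dimension, and Kumar et al. (2025, 2026) need more measurements than nonzero coefficients. We have fewer than $2n$ independent noiseless measurements of $n(n-1)$ unknowns, and the links may far outnumber the measurements.

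Our method is a form of sequential importance sampling (Chen et al., 2005). Efficiency has been proved for binary tables and graphs with suitable degrees (Blanchet, 2009; Bayati et al., 2010), but it can fail exponentially (Bezáková et al., 2012). Real weights add a difficulty. A sampler cannot be expected to match real totals by chance, so it must solve for the entries along a spanning tree that is itself unknown.

We use three ideas from elsewhere. Stephens & Donnelly (2000) build proposals by approximately reversing a Markov process. Chatterjee & Diaconis (2018) show that the logarithm of the weights governs the required sample size. Jabin & Wang (2018) compare a particle system with a product law through a doubly centred error term. Our contribution is a reversal that discovers the spanning tree, an exact telescoping identity for its weights, and a bound for each layer that depends only on the typical degree.

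## 2 The network of interbank liabilities

### 2.1 Basic model

Let $L_{ij}$ be the amount that bank $i$ owes to bank $j$. The entries are independent, with $p_{ii}=0$ and

$$L_{ij}\sim(1-p_{ij})\,\delta_0+p_{ij}\,\mathrm{Exponential}(\lambda_{ij}).$$

We observe only the row sums $l$ and the column sums $a$. Let $d$ be the largest singular value of $(p_{ij})$. In a homogeneous network, $d$ is the expected number of creditors of a bank.

**Assumption 2.1.** *For a fixed $\alpha\in(0,1)$ and some $p>0$, which may depend on $n$:*

*(i) all $\lambda_{ij}$ are equal;*

*(ii) $p\le p_{ij}\le\min(p/\alpha,\,1-\alpha)$ for $i\ne j$;*

*(iii) $|d-1|\ge\alpha$.*

Conditions (i) and (ii) include the homogeneous and tiered specifications of Gandy & Veraart (2017, Sections 5.3.1 and 5.3.2), as well as their sparse versions with $p$ of order $1/n$.

Assumption 2.1 is in force throughout, and we choose the currency unit so that the rate is 1. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We always take $n\ge C$.

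### 2.2 Components

Introduce one *node* for each row and one for each column. A *cell* $e=uv$ is an off-diagonal position, viewed as a pair of nodes on opposite sides. Write $b_v$ for the observed total at node $v$, and put

$$z_e=\frac{p_e}{1-p_e}\in[p,\;p/\alpha^2].$$

The cells with $L_e>0$ form a bipartite graph. Its connected components will simply be called components.

**Lemma 2.2.** *There are constants $C_1,\gamma>0$ such that, with $K=C_1\log n/(1+d)$, the following holds with probability at least $1-1/n$. Every component is either* small, *with at most $K$ nodes, or* large, *with more than $\gamma n$ nodes. Every component has diameter at most $C\log n/\log(2+d)$.*

**Proposition 2.3.** *The node sets of the components are almost surely determined by $(l,a)$. A polynomial-time algorithm either returns them or reports failure, and it fails with probability at most $C/n$.*

The proofs are in Appendix A. Given their node sets, the components are independent, and each follows the prior conditioned on being connected. The posterior therefore factorises over components.

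Within a component $\mathcal C$, one total is determined by the others. Fix a root $o\in\mathcal C$. Let $f_{\mathcal C}(b)$ be the density of $(b_v)_{v\in\mathcal C\setminus o}$ on the event that $\mathcal C$ is connected, under the prior restricted to cells inside $\mathcal C$. It does not depend on $o$. The *marginal likelihood* is

$$f(l,a)=\prod_{e\text{ between components}}(1-p_e)\ \prod_{\mathcal C}f_{\mathcal C}(b).$$

## 3 Tractability of the posterior

We count each of the following as one operation: real arithmetic and comparison, rounding, $\exp$, $\log$, drawing a uniform variable, and inverting a univariate distribution function given in closed form.

**Theorem 3.1** (Sampling). *Suppose Assumption 2.1 holds, $\varepsilon\in(0,1)$ and $n\ge C/\varepsilon$. There is an algorithm that, given the prior parameters and $(l,a)$, uses at most $n^{C/\varepsilon}$ operations and either returns a liabilities matrix with exactly these totals or reports failure. Its output law $\widehat{\mathbb P}_{l,a}$ satisfies*

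$$\mathbb E\,\big\|\widehat{\mathbb P}_{l,a}-\mathbb P(L\in\cdot\mid l,a)\big\|_{\rm TV}\le\varepsilon,$$

*where the expectation is over $(l,a)$ generated by the model.*

For node sets $B\subset B'$, let $q_v(B)$ be the prior probability that $v$ has no neighbour in $B$. Define $g_v$ by

$$g_v(x;B,B')\,dx=\mathbb P\big(v\text{ has a neighbour in }B'\text{ but none in }B,\ b_v\in dx\big).$$

This is a combination of at most $n$ Gamma densities, and its coefficients are computed by convolving Bernoulli laws.

**Theorem 3.2** (Likelihood). *Under the hypotheses of Theorem 3.1 the following hold.*

*(a) Fix a node $o$ and let $\mathcal C$ be its component. With probability at least $1-\varepsilon$,*

$$n^{-C/\varepsilon}\le\frac{f_{\mathcal C}(b)}{\prod_{v\in\mathcal C\setminus o}g_v(b_v;\emptyset,\mathcal C)}\le n^{C/\varepsilon}.$$

*(b) In $n^{C/\varepsilon}$ operations one can compute an estimate $\hat f\ge0$ with $\mathbb E[\hat f\mid l,a]\le f(l,a)$ and $\mathbb E|\hat f/f(l,a)-1|\le\varepsilon$.*

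Part (a) is a rigorous analogue of the independence heuristic of Good (1976) for contingency tables. It says that the dependence among the totals of a large component changes their log-likelihood by only $O(\log n)$, although there are of order $n$ of them.

## 4 Sampling

### 4.1 Small components

Small components are treated by rejection. Draw a spanning tree $T$ of the cells in $\mathcal C$ with probability $\tau^{-1}\prod_{e\in T}p_e$, where $\tau$ is the normalising constant. Draw the other entries from the prior, and solve for the entries on $T$ using the totals. If these are all positive, accept with probability

$$\frac{\exp\big(-\sum_{e\in T}L_e\big)}{\text{number of spanning trees in the support of }L}.$$

Each trial takes polynomial time by the matrix-tree theorem.

**Lemma 4.1.** *An accepted draw has the posterior law, and the acceptance probability is $f_{\mathcal C}(b)/\tau$. With probability at least $1-C/n$, this is at least $n^{-C}$ for every small component.*

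### 4.2 Large components

Fix a root $o$, with component $\mathcal C$. Let $V_k$ be the set of nodes at distance $k$ from $o$, and let $D$ be the largest such distance. Put $B_k=V_0\cup\dots\cup V_k$ and $B_{-1}=\emptyset$. We first propose the layers $S=(V_0,\dots,V_D)$, moving away from the root. We then propose the liabilities, moving back towards it.

#### 4.2.1 Choosing the layers

Given $V_0,\dots,V_k$, put each $v\in\mathcal C\setminus B_k$ into $V_{k+1}$ independently with probability

$$\frac{g_v(b_v;B_{k-1},B_k)}{g_v(b_v;B_{k-1},\mathcal C)}.\tag{1}$$

The complementary probability is $g_v(b_v;B_k,\mathcal C)/g_v(b_v;B_{k-1},\mathcal C)$. The factors for each node therefore telescope, and a layering that exhausts $\mathcal C$ is proposed with probability

$$Q(S)=\prod_{k\ge0}\prod_{v\in V_{k+1}}\frac{g_v(b_v;B_{k-1},B_k)}{g_v(b_v;\emptyset,\mathcal C)}.\tag{2}$$

#### 4.2.2 Liabilities between two layers

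Attach to each cell an independent Poisson process of points $(\theta,w)\in[1,\infty)\times(0,\infty)$ with intensity

$$\kappa_e(\theta,w)=e^{-\theta w}(1-e^{-z_ew}).$$

We call $\theta$ the time of a point and $w$ its size. Let $X_e(\theta)$ be the total size of the points later than $\theta$. It is compound Poisson with Lévy density $\kappa_e(\theta,w)/w$. By Frullani's integral, its Laplace transform at $t$ is $(1+z_e/(\theta+t))/(1+z_e/\theta)$. Hence

$$X_e(\theta)\sim\frac{\delta_0+z_ee^{-\theta x}\,dx}{1+z_e/\theta},\tag{3}$$

and we may take $L_e=X_e(1)$.

Fix $k\ge1$ and condition the prior on $V_0,\dots,V_k$ only. *Block $k$* consists of the cells between $U=V_k$ and the set $U'$ of nodes on the opposite side that lie outside $B_k$. For $u\in U$, let $\xi_u$ be the total weight between $u$ and $V_{k-1}$. The $\xi_u$ are independent of each other and of the block. Their densities $\sigma_u$ are mixtures of $\mathrm{Gamma}(j,1)$ densities with integers $j\ge1$. Put

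$$x_u(\theta)=\xi_u+\sum_{v\in U'}X_{uv}(\theta),\qquad y_v(\theta)=\sum_{u\in U}X_{uv}(\theta).$$

Then $x_u(1)=b_u$. Also, $y_v(1)=\xi_v$ for $v\in V_{k+1}$, and $y_v(1)=0$ for the other $v\in U'$.

Let $\varphi_u^\theta$ be the density of $x_u(\theta)$, which is positive exactly on $(0,\infty)$. Let $\psi_v^\theta$ be the density of $y_v(\theta)$ with respect to $\delta_0+dy$. Both have closed forms by (3).

The *reversal* starts from $(x(1),y(1))$ and lets $\theta$ increase. For each cell $e=uv$ with $y_v>0$, it records a point of size $w\in(0,y_v]$ at rate

$$\kappa_e(\theta,w)\,\frac{\varphi_u^\theta(x_u-w)}{\varphi_u^\theta(x_u)}\,\frac{\psi_v^\theta(y_v-w)}{\psi_v^\theta(y_v)}\,\big(dw+\delta_{y_v}(dw)\big),\tag{4}$$

and subtracts $w$ from $x_u$ and $y_v$. It stops when $y=0$. The atom in (4) lets it settle a node's remaining balance exactly.

Let $\pi_k$ be the Poisson density of the points in block $k$. Let $R_k$ be their density under the reversal, given its starting state. Define the *cost* of the block by

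$$A_k=\log\frac{\pi_k\prod_{u\in U}\sigma_u(\xi_u)}{R_k\prod_{u\in U}\varphi_u^1(x_u(1))\prod_{v\in U'}\psi_v^1(y_v(1))},\tag{5}$$

and set $A_k=0$ for $k>D$. The two densities refer to the same measure. Indeed, replacing $\xi_u$ by $x_u(1)$, and the size of the last point at $v$ by $y_v(1)$, is a triangular change of variables with unit diagonal.

**Proposition 4.2.** *Under the prior, $\mathbb E[A_k^+\mid V_0,\dots,V_k]\le C\log(2+d)$.*

The proof is in Appendix B. The bound does not depend on the number of nodes in the block.

#### 4.2.3 Importance weights

> **Algorithm 1: One proposal for a component $\mathcal C$ with root $o$**
>
> 1. Draw layers by (1) until $\mathcal C$ is exhausted. Fail if an earlier layer is empty.
> 2. Set $\xi_v=b_v$ for $v\in V_D$.
> 3. For $k=D-1,\dots,1$, run the reversal on block $k$. Let $L_e$ be the total size recorded in cell $e$, and let $\xi_u$ be what remains of $x_u$.
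> 4. Set $L_{ov}=\xi_v$ for $v\in V_1$.

Every total other than the root's is matched by construction. The root's total then matches too, because the row and column totals of a component balance.

Let $\omega$ consist of the layers, the entries at the root and the points in all blocks. Let $\pi(\omega)$ be its prior density. We use the weight

$$W=\frac{\pi(\omega)}{Q(S)\prod_{k=1}^DR_k},$$

where $R_D=1$, and we give weight zero to failed proposals. Define

$$F(\mathcal C,b)=\prod_{v\in\mathcal C\setminus o}g_v(b_v;\emptyset,\mathcal C)\prod_{v\notin\mathcal C}q_v(\mathcal C).$$

**Lemma 4.3.** $W=F(\mathcal C,b)\exp\big(\sum_kA_k\big)$.

**Lemma 4.4.** *We have $\sum_{\mathcal C}\int F(\mathcal C,b)\,db\le n^C$, where the sum is over all possible components of $o$.*

Since $F$ depends only on the data, all variation in the weights comes from the block costs. There are $O(\log n/\log(2+d))$ blocks, and each has expected cost $O(\log(2+d))$. This is why polynomially many proposals suffice.

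### 4.3 The complete sampler

The sampler finds the components and runs up to $n^C$ rejection trials for each small one. For each large component it picks a uniform root, makes $M$ proposals, and selects one with probability proportional to $W$. It reports failure if any step fails, if a total exceeds $n^3$, or if a component is neither small nor large.

To simulate (4), divide time into intervals of length $n^{-7}$. On each interval, use the rate at the left endpoint multiplied by $\exp(-n^{-4})$. Abandon a proposal that passes time $n^4$ or records more than $n^3$ points. Weights are computed from the rates actually used. All the required integrals then have closed forms, so one proposal takes polynomially many operations.

## 5 Applications to systemic risk assessment

### 5.1 Stress testing

Let $h(L)\in[0,1]^n$ be any measurable outcome of a stress test. Examples are the vectors of default indicators under the clearing mechanisms of Eisenberg & Noe (2001) or Rogers & Veraart (2013). No continuity of $h$ is needed.

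**Corollary 5.1.** *Under the hypotheses of Theorem 3.1, let $\hat h$ be the average of $h$ over $\lceil\varepsilon^{-2}\log(2n)\rceil$ runs of the sampler, counting failures as zero. Then*

$$\mathbb E\max_i\big|\hat h_i-\mathbb E[h_i(L)\mid l,a]\big|\le2\varepsilon.$$

Indeed, the total variation error bounds the bias of every coordinate, and Hoeffding's maximal inequality bounds the expected sampling error by $\varepsilon$.

### 5.2 Hierarchical models

The prior parameters need not be known exactly.

**Corollary 5.2.** *Suppose the data are generated by a known mixture of $m$ priors, each satisfying Assumption 2.1 with the same $\alpha$. For $n\ge C/\varepsilon$, the posterior can be sampled to expected total variation error $2\varepsilon$ in $m\,n^{C/\varepsilon}$ operations.*

This covers the conjugate model of Gandy & Veraart (2017, Section 3.3.1) with fixed hyperparameters, at any fixed accuracy. Choose $\alpha$ so that the common link probability and rate lie in $[\alpha,1-\alpha]\times[\alpha,1/\alpha]$ with probability at least $1-\varepsilon$. Restricting to this set and rounding to a grid of mesh $n^{-3}$ changes the law of $L$ by at most $\varepsilon+C/n$ in total variation. It changes the posterior by at most twice that amount on average.

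## 6 Conclusion

Under Assumption 2.1 and for data generated by the model, sparsity does not make Bayesian network reconstruction intractable. The exactly conditioned posterior, its default probabilities and its marginal likelihood can all be approximated to any fixed accuracy in polynomial time.

The exponent grows like $1/\varepsilon$, and we make no claim about practical speed or about the mixing time of the original Gibbs sampler. The guarantee does not certify an individual data set, and finding the components uses totals of very high precision. The critical window, unequal rates, partially observed matrices and the heavy-tailed fitness model are not covered.

## A Proofs

*Proof of Lemma 2.2.* Regard $(p_e)$ as a symmetric matrix on the $2n$ nodes. Its top eigenvalue is $d$, and $(n-1)p\le d\le np/\alpha$. Let $\nu$ be its Perron vector. The eigenvalue equation bounds each entry by $C/n$ times the sum over the opposite side. The two side sums are therefore comparable, and the same equation then gives a matching lower bound. Normalise so that $1\le\nu_v\le C$, and call $\nu_v$ the mass of $v$.

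Explore a component in breadth-first order, processing one node per step. Let $P_t$ be the mass of the first $t$ processed nodes, and let $N_t$ be the mass of the nodes they discover. Given the past, the mass discovered by $u$ is a sum of independent variables in $[0,C]$ with mean at most $d\nu_u$. If at most $\gamma n$ nodes have been discovered and $\gamma$ is small enough, the mean is at least $(1-\alpha/8)d\nu_u$.

By the supermartingale form of the Chernoff bound, the probability that step $t$ is performed and violates the relevant statement below is at most $e^{-c(1+d)t}$.

- If $d\le1-\alpha$, then $N_t\le(1-\alpha/2)P_t$.
- If $d\ge1+\alpha$ and at most $\gamma n$ nodes were discovered before step $t$, then $N_t\ge\beta P_t$, where $\beta=(1-\alpha/4)d\ge1+\alpha/2$.

For large $C_1$, these statements hold for all starting nodes and all $t\ge K$ with probability at least $1-1/n$.

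In the first case, $P_t\le C+N_t$ shows that no component has more than $K$ nodes. In the second case, an exploration that ends at step $t$ has $N_t<P_t$, so no component has size in $(K,\gamma n]$. Moreover, once a ball has $K$ nodes, its mass grows by a factor $\beta$ per layer until it has more than $\gamma n$ nodes. In a large component, every ball of radius $r=C\log n/\log(2+d)$ therefore has more than $\gamma n$ nodes. At most $2/\gamma$ such balls can be disjoint, so a shortest path has length at most $(2/\gamma)(2r+1)$. Small components have diameter at most $K$, which also satisfies the stated bound. □

*Proof of Proposition 2.3.* We use the lattice method of Lagarias & Odlyzko (1985) and Frieze (1986). Let $\bar b_v=b_v$ for rows and $\bar b_v=-b_v$ for columns. For $t\in\mathbb Z^{2n}$,

$$\langle t,\bar b\rangle=\sum_{\text{rows }u}\ \sum_{\text{columns }v}(t_u-t_v)L_{uv}.$$

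This vanishes if $t$ is constant on components. Otherwise, given the graph, it has a density bounded by 1. Almost surely, then, the integer relations of $\bar b$ are exactly the vectors that are constant on components.

Put $\rho=3n2^n$ and $N=(2\rho+1)^{2n+3}$. Report failure if a total exceeds $n^3$, which has probability at most $1/n$. Otherwise compute a reduced basis of the lattice of vectors $(t,\sum_vt_v\lfloor N\bar b_v\rfloor)$. This takes polynomial time (Lenstra et al., 1982).

By Proposition 1.12 of that paper, if a lattice of rank $r$ has $j$ independent vectors of norm at most $s$, then the first $j$ vectors of a reduced basis have norm at most $2^{(r-1)/2}s$. The component indicators give independent vectors of norm at most $3n$. So there are at least as many basis vectors of norm at most $\rho$ as there are components.

Check whether each of these short basis vectors is an exact relation. If so, they span the vectors that are constant on components, and two nodes share a component exactly when all the short vectors agree on them. If not, report failure. In that case some $t$ with $\|t\|_\infty\le\rho$ satisfies $0<|\langle t,\bar b\rangle|\le3n\rho/N$. This has probability at most $(2\rho+1)^{2n}\,6n\rho/N\le1/n$. □

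*Proof of Lemma 4.1.* Fix a connected support. For each of its spanning trees, the map from the tree entries to the non-root totals has determinant $\pm1$. Summing over these trees cancels the denominator of the acceptance probability. Accepted draws therefore have density $\tau^{-1}$ times the prior density, restricted to the given totals. This proves the first assertion.

For a small $\mathcal C$ we have $\sum_{e\subset\mathcal C}p_e\le K^2p/\alpha\le1$. Let $|L|$ be the total weight inside $\mathcal C$. Summing over spanning trees gives

$$\mathbb P(\text{connected})\ge\tau\prod_e(1-p_e)\ge c\tau,\qquad\mathbb E[e^{|L|/2};\text{connected}]\le2^K\tau\prod_e(1+p_e)\le C2^K\tau.$$

Given connectivity, it follows that $|L|\le C\log n$ except with probability $n^{-3}$. Next, $\prod_{v\ne o}e^{-b_v}$ is a probability density. Hence, except with conditional probability $n^{-3}$,

$$\frac{f_{\mathcal C}(b)}{\mathbb P(\text{connected})}\ge n^{-3}\prod_{v\neq o}e^{-b_v}\ge n^{-3}e^{-2|L|}.$$

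Together these give $f_{\mathcal C}(b)/\tau\ge n^{-C}$. A union bound over at most $2n$ components finishes the proof. □

*Proof of Lemma 4.3.* The prior probability of the layers is

$$\mathbb P(S)=\prod_{k\ge0}\prod_{v\in V_{k+1}}\big(q_v(B_{k-1})-q_v(B_k)\big)\prod_{v\notin\mathcal C}q_v(\mathcal C),\tag{6}$$

because the factors concern disjoint sets of cells. For $v\in V_{k+1}$, with $\varphi_v$ taken from block $k+1$,

$$g_v(b_v;B_{k-1},B_k)=\big(q_v(B_{k-1})-q_v(B_k)\big)\varphi_v^1(b_v).$$

Together with (2), this gives

$$\mathbb P(S)\prod_{v\in\mathcal C\setminus o}\varphi_v^1(b_v)=Q(S)F(\mathcal C,b).\tag{7}$$

We also have $\pi(\omega)=\mathbb P(V_1)\prod_{v\in V_1}\sigma_v(\xi_v)\prod_{k=1}^D\pi_k$. In block $k$,

$$\prod_{v\in U'}\psi_v^1(y_v(1))=\mathbb P(V_{k+1}\mid V_0,\dots,V_k)\prod_{v\in V_{k+1}}\sigma_v(\xi_v).$$

When (5) is summed over $k$, the factors $\sigma_v$ cancel except on $V_1$. Thus

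$$\exp\Big(\sum_kA_k\Big)=\frac{\pi(\omega)}{\mathbb P(S)\prod_v\varphi_v^1(b_v)\prod_kR_k},$$

which equals $W/F$ by (7). □

*Proof of Lemma 4.4.* Put

$$Z_{\mathcal C}=\int F(\mathcal C,b)\,db=\prod_{v\in\mathcal C\setminus o}(1-q_v(\mathcal C))\prod_{v\notin\mathcal C}q_v(\mathcal C).$$

It suffices to show that $\mathcal C$ is the component of $o$ with probability at least $n^{-C}Z_{\mathcal C}$.

Form a directed graph with independent arcs $v\to u$ of probability $p_{uv}$. Its layers by directed distance to $o$ also have the law (6), an equivalence familiar from percolation (McDiarmid, 1980). Here $Z_{\mathcal C}$ is the probability that every node of $\mathcal C\setminus o$ has an arc into $\mathcal C$ and no node outside $\mathcal C$ does. Condition on this event. We must show that all of $\mathcal C$ reaches $o$ with probability at least $n^{-C}$.

Let each $v\in\mathcal C\setminus o$ choose one of its arcs into $\mathcal C$ uniformly. The choices are independent. The probability $t(v,u)$ of choosing $u$ is proportional to $p_{uv}\,\mathbb E[1/(1+N_u)]$, where $N_u$ is the unconditioned number of other arcs from $v$ into $\mathcal C$. Adding one arc changes this expectation by at most a factor 2. So the nonzero $t(v,\cdot)$ are within a factor $2/\alpha$ of each other.

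By the matrix-tree theorem, the choices form a tree directed to $o$ with probability $\det(I-t)$, where $t$ is restricted to $\mathcal C\setminus o=\{v_1,v_2,\dots\}$. Applying Cramer's rule successively gives

$$\det(I-t)=\prod_j\mathbb P_{v_j}\big(\text{the $t$-walk hits }\{o,v_1,\dots,v_{j-1}\}\text{ before returning to }v_j\big).$$

Suppose that $i\ge2$ of these earlier nodes lie on the side of $v_j$. At any step, the walk is at least $\alpha(i-1)/2$ times as likely to enter them as to enter $v_j$. The corresponding factor is therefore at least $(1+2/(\alpha(i-1)))^{-1}$. Each value of $i$ occurs at most twice, so these factors multiply to at least $n^{-C}$.

At most three factors remain. The graph of cells inside $\mathcal C$ is connected. It has diameter at most 4, since each node has only one non-neighbour on the opposite side. Following a shortest path to $o$ bounds each remaining factor below by $(\alpha/2n)^4$. □

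*Proof of Theorem 3.1.* Fix a root $o$. The data $(\mathcal C,b)$ of its component have density

$$f_o=f_{\mathcal C}(b)\prod_{v\notin\mathcal C}q_v(\mathcal C).$$

The ratio of the posterior density of $\omega$ to its proposal density is $\overline W=W/f_o$. First use the exact rates (4). By Lemma 4.3,

$$\log\overline W=\sum_kA_k+\log(F/f_o).\tag{8}$$

Let $D^*$ be the diameter bound in Lemma 2.2. Proposition 4.2 and Lemma 4.4 give

$$\mathbb E\sum_{k\le D^*}A_k^+\le C\log n,\qquad\mathbb E[F/f_o]\le n^C.\tag{9}$$

Now consider the rates used in Section 4.3. By (12) in Appendix B, the logarithm of (4) has a $\theta$-derivative of absolute value at most $x_u\le n^3$. The implemented rates therefore lie between $\exp(-2n^{-4})$ and 1 times the exact ones. Lower rates only increase the probability of not jumping. So the density of a path with at most $n^3$ points falls by a factor of at most $e^{2/n}$.

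By Markov's inequality, the true path exceeds one of the cut-offs with probability at most $C/n$. We set $\overline W=\infty$ in that case. Applying Markov's inequality to (9) now shows that, under the prior,

$$\mathbb P\big(\overline W>\sqrt M\big)\le\frac{C\log n}{\log M}+\frac Cn.\tag{10}$$

Given the data, each proposed $\overline W$ has mean at most 1. By Jensen's inequality applied to the other $M-1$ weights, the law of the selected proposal dominates the posterior multiplied by $M/(M+\overline W)$. Its expected total variation error is therefore at most

$$\mathbb E\frac{\overline W}{M+\overline W}\le\mathbb P\big(\overline W>\sqrt M\big)+M^{-1/2}.\tag{11}$$

In a large component, each node is chosen as the root with probability less than $1/(\gamma n)$. Summing over the $2n$ nodes, the expected total error from large components is at most $2/\gamma$ times the largest value of (11). Lemma 2.2, Proposition 2.3 and Lemma 4.1 bound the remaining errors by $C/n$. Taking $M=\lceil n^{C/\varepsilon}\rceil$ completes the proof. □

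*Proof of Theorem 3.2.* The ratio in (a) is $f_o/F$. Its lower bound follows from the second inequality in (9). For the upper bound, use the exact rates and write $f_o/F=\exp(\sum_kA_k)/\overline W$, by (8). Under the prior, $\mathbb E[1/\overline W]\le1$. The claim follows from Markov's inequality, (9) and Lemma 2.2.

For (b), estimate each $f_{\mathcal C}$ independently and insert the estimates into the formula for $f$. Set $\hat f=0$ if the component search or the size checks of Section 4.3 fail.

For a small component, use $\tau$ times the acceptance frequency in $n^C$ trials. On the event in Lemma 4.1, its expected relative error is at most $n^{-2}$.

For a large component, use the average of the $M$ weights, divided by $\prod_{v\notin\mathcal C}q_v(\mathcal C)$. Its ratio to $f_{\mathcal C}$ is at least the average of $\overline W\,\mathbb I(\overline W\le\sqrt M)$ over the proposals. Given the data, this average has mean $1-\mathbb P(\overline W>\sqrt M\mid\mathcal C,b)$ and variance at most $M^{-1/2}$.

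No estimate is biased upwards, so $\mathbb E[\hat f\mid l,a]\le f$. It follows that $\mathbb E|\hat f/f-1|\le2\,\mathbb E(1-\hat f/f)^+$. Now use the inequality $(1-\prod_ir_i)^+\le\sum_i(1-r_i)^+$ for $r_i\ge0$, apply (10), and sum over roots as before. □

*Proof of Corollary 5.2.* Let $\beta_j$ be the mixture weights and $f_j$ the likelihoods, all expressed in one currency unit. Choose $j$ with probability proportional to $\beta_j\hat f_j$, and run the sampler for prior $j$ with fresh randomness. The law of $j$ differs from its posterior law by at most

$$\frac{\sum_j\beta_j|\hat f_j-f_j|}{\sum_j\beta_jf_j}$$

in total variation. Under the mixture, this has expectation $\sum_j\beta_j\mathbb E_j|\hat f_j/f_j-1|\le\varepsilon$. Theorem 3.1 contributes a further $\varepsilon$. □

## B The cost of one block

This section proves Proposition 4.2. All expectations are conditional on $V_0,\dots,V_k$. Let $m_u$ and $m_v$ be the numbers of block cells at $u\in U$ and $v\in U'$. Only diagonal positions are missing from the block. So each cell $uv$ has $m_u\ge|U'|/2$ and $m_v\ge|U|/2$, and

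$$\sum_{uv}\frac1{m_um_v}\le4.$$

### B.1 Reduction to a single cell

The laws (3) form an exponential family in $\theta$. With $Y_u=x_u(\theta)-\xi_u$, this gives

$$\partial_\theta\log\varphi_u^\theta(x)=\mathbb EY_u-\mathbb E[Y_u\mid x_u(\theta)=x],\qquad\partial_\theta\log\psi_v^\theta(y)=\mathbb Ey_v(\theta)-y.\tag{12}$$

Let $\Psi_\theta=\prod_u\varphi_u^\theta\prod_v\psi_v^\theta$. Let $\Lambda_e(\theta)$ be the total rate (4) in cell $e$ at the state $(x(\theta),y(\theta))$.

Along the true path, $\Psi_\theta$ tends to $\prod_u\sigma_u(\xi_u)$ as $\theta\to\infty$. At each point it is multiplied by exactly the two ratios in (4). These ratios therefore cancel in (5), and so do the factors $\kappa_e$. Since $\int\kappa_e(\theta,w)\,dw=\mathbb EX_e(\theta)$, we obtain

$$A_k=\int_1^\infty\Big(\sum_e\big(\Lambda_e(\theta)-\mathbb EX_e(\theta)\big)+(\partial_\theta\log\Psi_\theta)(x(\theta),y(\theta))\Big)\,d\theta.$$

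By (12), the last term has mean zero. It is absolutely integrable because $\mathbb EX_e(\theta)\le z_e/\theta^2$. Hence

$$\mathbb EA_k=\sum_e\int_1^\infty\big(\mathbb E\Lambda_e(\theta)-\mathbb EX_e(\theta)\big)\,d\theta.\tag{13}$$

Fix $\theta$ and $e=uv$. Write $X$, $x$, $y$, $\varphi$ and $\kappa$ for $X_e(\theta)$, $x_u(\theta)$, $y_v(\theta)$, $\varphi_u^\theta$ and $\kappa_e(\theta,\cdot)$. Let $\varphi^-$ be the density of $x-X$. Put $r(x,w)=\varphi(x-w)/\varphi(x)$, so that $\mathbb E\,r(x,w)=1$. Define

$$h_1^2=\int_0^\infty w\kappa(w)\operatorname{Var}r(x,w)\,dw,\qquad h_2^2=\int_0^\infty\frac{\operatorname{Var}_X\varphi^-(t-X)}{\varphi(t)}\,dt.$$

Thus $h_2^2$ is the $\chi^2$-divergence of the law of $(x,X)$ from the product of its marginals.

**Lemma B.1.** $\mathbb E\Lambda_e-\mathbb EX\le Ch_1h_2/m_v$.

*Proof.* Concavity of $1-e^{-t}$ gives $\kappa_{e'}\ge\alpha^2\kappa_e$ for every cell $e'$. By splitting the Lévy measure, we can realise $y$ as a sum of

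$$J=1+\lfloor\alpha^2(m_v-1)\rfloor\ge cm_v$$

independent copies of $X$, the first being $X$ itself, plus an independent remainder.

Let $I$ be a function of the points of $e$ later than $\theta$. By symmetry, $\mathbb E[I\mid y]$ is also the conditional expectation of the average of the $J$ copies of $I$. This gives the maximal correlation bound (cf. Dembo et al., 2001)

$$\operatorname{Var}\mathbb E[I\mid y]\le\operatorname{Var}(I)/J.\tag{14}$$

For a fixed $t>0$, let $I_t=\sum w\,(r(t,w)-1)$, summed over those points. Put $\Phi(t,y)=\mathbb E[I_t\mid y]-\mathbb EI_t$. The Mecke formula for Poisson processes states that, for nonnegative test functions $\zeta$ and $\eta$,

$$\mathbb E\Big[\zeta(y)\sum w\,\eta(w)\Big]=\int\kappa(w)\eta(w)\,\mathbb E\zeta(y+w)\,dw.$$

Taking $\eta=r(t,\cdot)$ identifies $\mathbb E[I_t+X\mid y]$ with the total rate (4) at $(t,y)$. Therefore

$$\Lambda_e=\Phi(x,y)+\int\kappa(w)\big(r(x,w)-1\big)\,dw+\mathbb E[X\mid y].$$

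The middle term has mean zero, so $\mathbb E\Lambda_e-\mathbb EX=\mathbb E\Phi(x,y)$.

Under the product of the marginals of $x$ and $y$, the function $\Phi$ has mean zero. Its second moment there is at most $h_1^2/J$, by (14) and the identity $\operatorname{Var}I_t=\int w\kappa(w)(r(t,w)-1)^2\,dw$.

The variables $x$ and $y$ are independent given $X$. Their joint density relative to the product law is thus $\mathbb E[\varphi^-(t-X)\mid y]/\varphi(t)$ at $(t,y)$. By (14), its variance under the product law is at most $h_2^2/J$. The Cauchy–Schwarz inequality now gives $\mathbb E\Phi(x,y)\le h_1h_2/J$. □

**Lemma B.2.** *With $\mu=pm_u$, we have $\int_1^\infty h_1h_2\,d\theta\le C\log(2+\mu)/m_u$.*

We prove this in the next two subsections. Since $\mu\le2d$, the two lemmas and (13) give $\mathbb EA_k\le C\log(2+d)$. The denominator of (5) is a subprobability density, so $\mathbb EA_k^-\le\mathbb Ee^{-A_k}\le1$. Proposition 4.2 follows.

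Both $\operatorname{Var}r(x,w)$ and $h_2^2$ are $\chi^2$-divergences. By the data-processing inequality, they can only increase when an independent summand is removed from $x-X$. We may therefore assume that $\xi_u\sim\mathrm{Exponential}(1)$.

### B.2 The case $\mu\le400$

Put $s=\theta-1>0$. Let $H(t)$ be the mass of $[0,t]$ under the convolution of the measures $\delta_0+z_{e'}e^{-sw}dw$, taken over the block cells $e'$ at $u$. Then $\varphi(t)=c_\theta e^{-t}H(t)$ with $c_\theta\le1$. Moreover,

$$H(t)\le\sum_j\frac{(C\mu t)^j}{(j!)^2}\le e^{C\sqrt t}.$$

Since $H$ is increasing,

$$\mathbb E\,r(x,w)^2=\int\frac{\varphi(t)^2}{\varphi(t+w)}\,dt\le\frac{Ce^w}{H(w)}.\tag{15}$$

It follows that

$$h_1^2\le C\int_0^\infty\frac{w\min(1,pw)\,e^{-sw}}{H(w)}\,dw.$$

Always $H\ge1$. If $m_u=1$, then $H(w)\ge pwe^{-sw/2}$. If $m_u\ge2$, the terms with two positive summands, each at most $w/2$, give $H(w)\ge c\mu^2w^2e^{-sw/2}$. In both cases,

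$$h_1^2\le Cp\,\min\big(s^{-3},\,\mu^{-2}s^{-1}\big).$$

Next, $1+h_2^2=\mathbb E[\varphi^-(x-X)/\varphi(x)]$. We have $\varphi\ge\mathbb P(X=0)\varphi^-\ge\alpha\varphi^-$. So the event $X=0$ contributes at most 1, and (15) bounds the rest. Using $H(w)\ge1+\mu\int_0^we^{-st}dt$, we get

$$h_2^2\le Cp\int_0^\infty\frac{e^{-sw}}{H(w)}\,dw\le\frac{Cp}{\mu}\log(1+\mu/s).$$

Substituting $s=\mu t$ yields

$$\int_1^\infty h_1h_2\,d\theta\le\frac{Cp}\mu\int_0^\infty\min(t^{-3/2},t^{-1/2})\sqrt{\log(1+1/t)}\,dt\le\frac C{m_u}.$$

### B.3 The case $\mu>400$

Let $\Delta(w)$ be the $\chi^2$-divergence of $\varphi^-(\cdot-w)$ from $\varphi^-$. Data processing gives $\operatorname{Var}r(x,w)\le\Delta(w)$. To bound $h_2$, replace the variance by the mean squared deviation from $\varphi^-(t)$, and use $\varphi\ge\mathbb P(X=0)\varphi^-$. This gives

$$h_1^2\le z_e\int w^2e^{-\theta w}\Delta(w)\,dw,\qquad h_2^2\le z_e\int e^{-\theta w}\Delta(w)\,dw.$$

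Since $h_1h_2\le\theta h_1^2+h_2^2/\theta$,

$$h_1h_2\le\frac{Cp}{\theta^2}\,\mathcal I,\qquad\text{where }\ \mathcal I=\int_0^\infty(1+t^2)e^{-t}\Delta(t/\theta)\,dt.\tag{16}$$

Suppose first that $\theta\ge\sqrt\mu$. The function $e^t\varphi^-(t)$ is increasing, so $\Delta(w)\le e^w-1$ and $\mathcal I\le C/\theta$. This range contributes at most $Cp/\mu=C/m_u$ to the integral.

Now suppose that $\theta<\sqrt\mu$. We remove further independent summands. An $\mathrm{Exponential}(1)$ variable has an $\mathrm{Exponential}(\theta)$ summand. Each other cell has a summand of the form (3) with parameter $z=p$, because its Lévy density increases with $z$. We may thus assume that $\theta(x-X)$ is $\mathrm{Gamma}(1+N,1)$, where

$$N\sim\mathrm{Binomial}\Big(m_u-1,\frac p{p+\theta}\Big),\qquad\mathbb EN\ge\frac\mu{4\theta}\ge5.$$

By joint convexity of the $\chi^2$-divergence, we can bound $\mathcal I$ separately on each event $\{N=j\}$ with $j\ge5$ and on $\{N\le4\}$, and then average.

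Given $N=j\ge5$, let $Y\sim\mathrm{Gamma}(j+1,1)$. Then $e^{-t}(1+\Delta(t/\theta))=\mathbb E[(Y/(Y+t))^j]$. Integrating gives

$$\mathcal I=\frac{j+1}{j-1}+\frac{2(j+1)(j+2)(j+3)}{(j-1)(j-2)(j-3)}-3\le\frac Cj.$$

Given $N\le4$, the variable $Y=\theta(x-X)$ has density $e^{-t}P(t)$, where $P$ is a quartic polynomial with coefficients in $[0,1]$. Its leading coefficient is at least $1/120$, because the binomial probabilities increase up to $j=4$. Hence

$$e^{-t}(1+\Delta(t/\theta))=\mathbb E\frac{P(Y)}{P(Y+t)}\le\min(1,Ct^{-4}),$$

and so $\mathcal I\le C$.

Averaging gives $\mathcal I\le C\,\mathbb E[1/(1+N)]\le C\theta/\mu$. By (16), the range $1<\theta<\sqrt\mu$ contributes at most $C\log\mu/m_u$. This completes the proof of Lemma B.2. □
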